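# One Sorted List for Every Poll: Universal Strata in the Voter Model with Innate Opinions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partitioned sampling splits a population into components of like-minded people and interviews one person from each. The best partition changes with the target group and with the budget. We ask whether the population can be sorted once, before either is known, so that consecutive runs of the list always make good components. The answer is yes for the steady state of the Voter model with Innate Opinions (VIO), on every weighted directed network, with arbitrary positive inward probabilities and updating rates. We construct a random list for which, given any target group chosen independently of the list and the opinions, runs of the list match the expected variance of the best $r$-sample partition using $O(r)$ samples in expectation. The constant is absolute, although large. The reason is geometric: VIO disagreement metrics have padded decompositions with a constant parameter, as planar metrics do. We also prove that the list must be random, that extra samples are needed, and that no constant works for general opinion distributions.

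**Keywords:** sampling, voter model, social networks, padded decompositions

## 1. INTRODUCTION

A polling organization uses one population register for many surveys. One client asks about likely voters, another about the owners of some product, and their budgets differ. A common practice is to sort the register once, for instance geographically, and let each survey treat neighboring entries as similar. This is convenient, but it presumes that similarity can be laid out along a line. Nothing about a social network suggests that it can.

Huang, Li and Chen [10] showed how to exploit a social network in a single poll. They introduced the VIO model and proved that the expected variance of partitioned sampling is proportional to the total weight inside the components, where a pair of people has weight one minus their correlation. They noted that these weights have a special form, but did not determine what restrictions the form imposes.

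In this paper, we find such a restriction and use it to justify the sorted register. We first formulate the problem of finding a *universal list*, whose runs compete with all partitions of every target group at every price per interview (Section 2). We then prove that VIO weights can be cut, at any scale, into random pieces that rarely split a much smaller set. The bound does not depend on the network (Section 3). Next we turn such random partitions into a universal list (Section 4). Finally, we show that three features of the result cannot be removed (Section 5).

To summarize, we prove that:

- (a) every VIO metric has padded decompositions with an absolute constant parameter;
- (b) every VIO instance has a random list whose expected loss, counting both variance and interviews, is within an absolute constant factor of the optimum for each fixed group and price;
- (c) no deterministic list has this guarantee on all VIO instances, and for general equal-mean opinions on $n$ people even random lists can lose a factor $\Omega(\sqrt{\log n/\log\log n})$.

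**Related work.** The closest work is [10], which optimizes a partition for one population and one budget. Sampling along hierarchical orders and space-filling curves is established for populations in Euclidean space [9, 18]. In general metrics, random tree embeddings [2, 6] have been used for min-sum clustering [3], which is the objective of [10], and for tours that serve every subset [17]. Those embeddings lose a factor that grows with $n$.

The optimal padding parameter for general $n$-point metrics is $\Theta(\log n)$ [2, 14]. Constant parameters are known for minor-free graphs [4, 11] and doubling metrics [8], but VIO networks are subject to neither restriction. Nearest in spirit to our geometric result is the theorem of Alev et al. [1], who split any undirected graph into pieces of small effective-resistance diameter without a logarithmic loss. They control the total edge weight that is cut. We need to control the probability of splitting each set, in a metric generated by possibly nonreversible walks. Borrowed techniques are credited where they are used.

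## 2. OPINION MODEL AND UNIVERSAL LIST PROBLEM

Let $V$ be a set of $n\ge2$ people, with a nonnegative weighted adjacency matrix $A$ having positive row sums. Self-loops are allowed. In the VIO model [10], innate opinions are i.i.d. bits with mean $\mu\in(0,1)$. Person $x$ updates her expressed opinion at Poisson rate $\lambda_x>0$. With *inward probability* $p_x>0$ she returns to her innate opinion. Otherwise she copies a person $y$ chosen with probability proportional to $A_{xy}$. Let $f_x$ be her expressed opinion in the steady state.

Tracing an opinion backward gives a continuous-time walk on $\overline V=V\cup V'$, where $V'$ is an absorbing copy of $V$. Its jump rates are

$$q(x,y)=\lambda_x(1-p_x)\frac{A_{xy}}{\sum_zA_{xz}},\qquad q(x,x')=\lambda_xp_x .$$

*Coalescing* walkers move independently until they meet, and together afterwards. For $u,v\in\overline V$, let $w(u,v)$ be the probability that coalescing walkers from $u$ and $v$ are absorbed at different nodes. By [10, Theorem 1],

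$$w(x,y)=1-\mathrm{Cor}(f_x,f_y)\qquad(x,y\in V).$$

Running three walkers shows that $w$ satisfies the triangle inequality on $\overline V$. For distinct $x,y\in V$ we have $w(x,y)\ge p_xp_y>0$. We call $(V,w)$ a *VIO metric*, and write $B(x,R)$ for its closed balls.

Fix a nonempty *target group* $U\subseteq V$ and a partition $\mathcal P$ of $U$. Partitioned sampling draws one uniform person from each component and weights the answers by component size. This is an unbiased estimate of the average opinion in $U$. Define

$$\mathrm{Vol}(S)=\sum_{x\in S}\sum_{y\in S}w(x,y),\qquad g(\mathcal P)=\sum_{S\in\mathcal P}\mathrm{Vol}(S).$$

By [10, Theorem 3], which holds for any binary opinions with common mean $\mu$, the expected sample variance is $\mu(1-\mu)g(\mathcal P)/|U|^2$. If an interview has price $\theta>0$ in the units of $g$, the pollster wants to minimize

$$\mathrm{Loss}_\theta(\mathcal P)=\theta|\mathcal P|+g(\mathcal P).$$

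Let $\mathrm{OPT}_\theta(U)$ be the minimum over all partitions of $U$.

A *list* is a linear order on $V$. An *interval* of $U$ is a set of members that are consecutive once the people outside $U$ are crossed out.

**Definition 1.** *(Universal List) A random list is $K$-universal if, for every fixed nonempty $U\subseteq V$ and every $\theta>0$,*

$$\mathbb E\Big[\min_{\mathcal P\text{ a partition of }U\text{ into intervals}}\mathrm{Loss}_\theta(\mathcal P)\Big]\le K\cdot\mathrm{OPT}_\theta(U).$$

The list is drawn independently of the opinions. The estimate is unbiased for each list, so its variance over both list and sample is the average of its variances given the list.

We cut the list by a single sweep. Call a set *light* if its volume is at most $4\theta$.

> **Algorithm 2.1** Sweep
>
> **Require:** a list, a group $U$, a price $\theta$.
> 1. Remove the longest light initial interval of $U$ and make it a component.
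> 2. Repeat until no member is left.
> 3. **Output:** the components.

## 3. VIO METRIC ANALYSIS

### 3.1 Random-Walk Based Representatives

We first show that each person can choose a nearby random representative, in such a way that close people use almost the same distribution. Write $\mathrm{TV}$ for total variation distance.

**LEMMA 1.** *For every VIO metric and every $R>0$, there are probability distributions $\pi_x^R$ supported on $B(x,R)$ such that*

$$\mathrm{TV}(\pi_x^R,\pi_y^R)\le10\sqrt{w(x,y)/R}\qquad\text{for all }x,y\in V.$$

The correlation of two people is an integral over the times and places at which their walks can meet. The proof shows that a portion of order $R$ of each person's self-correlation comes from ancestors within distance $R/2$ of her. Close people share most of this portion, and distant people share none of it.

### 3.2 Padded Decompositions

**Definition 2.** *Let $\beta\ge1$. A finite metric is $\beta$-decomposable if, for every $\Delta>0$, it has a random partition into parts of diameter at most $\Delta$ that splits each nonempty set $S$ with probability at most $\beta\,\mathrm{diam}(S)/\Delta$.*

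Taking $S$ to be a ball gives the usual padding property.

**THEOREM 1.** *Every VIO metric is $\beta$-decomposable with $\beta=2^{31}$.*

The constant does not depend on the size or structure of the network, on the inward probabilities, or on the rates.

## 4. SOLVING THE UNIVERSAL LIST PROBLEM

Let $(V,w)$ be any $\beta$-decomposable metric. Multiplying $w$ and $\theta$ by the same number does not change the problem. We may therefore assume that all nonzero distances lie in $(1,2^L]$ for an integer $L\ge1$.

> **Algorithm 4.1** List Construction
>
> **Require:** the metric $(V,w)$.
> 1. Set $\mathcal T_L=\{V\}$.
> 2. For $j=L-1,\dots,0$, draw a partition from Definition 2 with $\Delta=2^j$. Let $\mathcal T_j$ be its common refinement with $\mathcal T_{j+1}$.
> 3. **Output:** a list in which every cell of every $\mathcal T_j$ is an interval.

The hierarchy is standard [2]. Its usual analysis pays for each of the $L$ levels, even when $\beta$ is constant. We avoid this payment in two ways. First, as in Neyman allocation [15], a person misplaced by a distance $\Delta$ requires a sampling rate proportional only to $\sqrt\Delta$, and this makes the sum over levels converge. Second, long stretches of levels can be served by very few intervals. We now state the second point precisely.

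Fix $U$, $\theta$ and an optimal partition, with $r$ components, and put

$$\Phi=\mathrm{OPT}_\theta(U)/\theta\ge r.$$

In each component choose a *center*, a member minimizing the sum of distances to the other members. Let $Z$ be the set of centers. A nonempty $Y\subseteq Z$ is an *island at level* $j\in\{1,\dots,L\}$ if

$$\mathrm{diam}(Y)\le2^{j-2}\quad\text{and}\quad w(Y,Z\setminus Y)>2^{j+1},$$

where the distance to the empty set is infinite. The levels at which $Y$ is an island form a range of integers $J(Y)$. Fix $z_Y\in Y$, and for $[a,b]\subseteq J(Y)$ define

$$\mathrm{Ring}(Y,a,b)=\{x\in U:\ 2^{a-1}<w(x,z_Y)\le2^b\}.$$

**LEMMA 2.** *The sets $J(Y)$ can be divided into ranges $[a,b]$, numbering $O(\Phi)$ in total over all islands, so that for each range either $a=b$ or $\mathrm{Ring}(Y,a,b)$ is light.*

This lemma is deterministic. Combining it with the random hierarchy gives a guarantee for every decomposable metric.

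**THEOREM 2.** *Draw a list by Algorithm 4.1 on a $\beta$-decomposable metric. For every fixed $U$ and $\theta$, Algorithm 2.1 outputs $O(\sqrt\beta)\,\mathrm{OPT}_\theta(U)/\theta$ intervals in expectation, and its expected loss is $O(\sqrt\beta)\,\mathrm{OPT}_\theta(U)$.*

Theorems 1 and 2 lead to our main result.

**THEOREM 3.** *There is an absolute constant $K$ such that every VIO instance has one random list with both of the following properties.*

*(a) The list is $K$-universal, and Algorithm 2.1 attains this bound.*

*(b) For every fixed nonempty $U$ and integer $r\ge1$, there is a partition $\mathcal P$ of $U$ into intervals, depending on the list, with*

$$\mathbb E|\mathcal P|\le Kr\qquad\text{and}\qquad\mathbb E\,g(\mathcal P)\le\min_{|\mathcal P^*|\le r}g(\mathcal P^*),$$

*where $\mathcal P^*$ ranges over all partitions of $U$.*

## 5. LOWER BOUNDS

**The voter dynamics matter.** For any binary opinions with a common mean in $(0,1)$, the weight $1-\mathrm{Cor}$ is proportional to the probability of disagreement. It is therefore a metric, provided no two people agree almost surely. Every $n$-point metric is $O(\log n)$-decomposable [2, 14], so Theorem 2 gives an $O(\sqrt{\log n})$-universal list. In this generality the bound is nearly optimal.

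**THEOREM 4.** *For infinitely many $n$, there are binary opinions on $n$ people, all with mean $1/2$, for which every $K$-universal random list has $K=\Omega(\sqrt{\log n/\log\log n})$.*

**The list must be random.** Widely separated updating rates let a VIO network imitate a high-dimensional sphere. Any order on such a sphere alternates many times between two distant spots, a phenomenon that Erschler and Mitrofanov [5] used in their study of ordered metric spaces.

**THEOREM 5.** *For every $K$, some VIO instance has no deterministic $K$-universal list.*

In particular, Theorem 3 cannot be extended to groups chosen by an adversary who has seen the list.

**Extra samples are needed.** Intervals cannot compete at exactly the same sample size.

**PROPOSITION 1.** *For every $K$, there is a VIO instance with the following property. For each random list, some group $U$ has a two-component partition with $g\le3$, while the least value of $g$ over its partitions into at most two intervals has expectation at least $K$.*

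## 6. DISCUSSION

**Several samples per component.** The framework of [10] also permits $s$ samples without replacement from a component $S$ of size $m\ge2$. Its contribution to $g$ is then $\frac{m-s}{s(m-1)}\mathrm{Vol}(S)$. If $s\le m/2$, a uniformly random split into at most $2s$ parts has expected cost $\mathrm{Vol}(S)/(2s)$, which is no larger. If $s>m/2$, singletons have cost zero and use fewer than $2s$ samples. Thus Theorem 3 also holds against these designs, with $2K$ in place of $K$.

**Computing the list.** The proof of Theorem 1 only needs distributions on the balls $B(x,R)$ with $\mathrm{TV}\le1/12$ for pairs at distance at most $2^{-14}R$. These are linear constraints, and Lemma 1 says that they are feasible. Given a rational VIO correlation matrix, the list can therefore be drawn in expected polynomial time by linear programming, without access to the network.

**Size of the constants.** We have not optimized the constants. The theorems show that the loss does not grow with the network, but they give no useful numerical guarantee for a real poll.

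## 7. CONCLUSION AND FUTURE WORK

Voter dynamics give opinion correlations a geometry in which one random list serves every target group and every budget, up to a constant factor. It would be useful to determine the best constant, and to draw the list without computing all pairwise correlations. For general opinion distributions, a factor $\sqrt{\log\log n}$ remains between our upper and lower bounds.

## APPENDIX

## A. MATHEMATICAL PROOFS

### Proof of Lemma 1

If $R\ge1$, give everyone the same point mass. Otherwise put $\Delta=R/2<1$.

*Step 1: an integral representation.* Let $P_t$ be the transition matrix of the walk, and let $\mathcal L$ be its generator. Let $Q_{xv}$ be the probability that the walk from $x$ is absorbed at $v'$. Write $\mathcal L_1,\mathcal L_2$ for $\mathcal L$ acting on the first and second arguments of $w$. First-step analysis for $u\ne v$, and direct evaluation for $u=v$, give

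$$(\mathcal L_1+\mathcal L_2)w(u,v)=\sigma_v\mathbf 1_{u=v},\qquad\sigma_v=2\sum_zq(v,z)w(z,v)\ge0.\tag{1}$$

Note that $\sigma$ vanishes on $V'$. For *independent* walkers $X,Y$ started at $x,y\in V$, possibly with $x=y$, it follows that

$$\mathbb E\,w(X_t,Y_t)=w(x,y)+\int_0^t\sum_{v\in V}\sigma_vP_s(x,v)P_s(y,v)\,ds.\tag{2}$$

As $t\to\infty$, the left side tends to $1-\sum_vQ_{xv}Q_{yv}$. Thus (2) is a time-resolved counterpart of [10, Theorem 1].

Let $\Omega=([0,\infty)\times V)\cup V'$. Let $\nu$ be the measure with density $\sigma_v\,dt$ on $[0,\infty)\times\{v\}$ and an atom of mass $\Delta$ at each point of $V'$. Norms below are in $L^2(\nu)$. Define

$$k_x(t,v)=P_t(x,v),\qquad D_x(t,v)=\mathbb E\,w(X_t,v).$$

We regard $v'\in V'$ as the point $(\infty,v')$, so that $k_x(v')=Q_{xv}$ and $D_x(v')=1-Q_{xv}$. We claim that

$$\|k_x-k_y\|^2\le2w(x,y),\tag{3}$$

$$|D_x-D_y|\le w(x,y)\le D_x+D_y\quad\text{on }\Omega,\tag{4}$$

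$$\int_{\{D_x\le2\Delta\}}k_x^2\,d\nu\le5\Delta.\tag{5}$$

If the atoms had mass one, (2) at $t=\infty$ would give $\langle k_x,k_y\rangle=1-w(x,y)$, and hence equality in (3). Reducing their mass proves (3).

For *coalescing* walkers, the Markov property gives $\mathbb E\,w(X_t,Y_t)=w(x,y)$. The triangle inequality then yields the left half of (4). For independent walkers, (2) gives $w(x,y)\le\mathbb E\,w(X_t,Y_t)\le D_x(t,v)+D_y(t,v)$, which is the right half. Both arguments also apply at $t=\infty$.

For (5), suppose that $D_x(t,v)\le2\Delta$ with $t$ finite. By (2) with $y=x$, the integral of $k_x^2$ over all of $[0,t]\times V$ is at most $2D_x(t,v)\le4\Delta$. Take the supremum over such $t$. The atoms add at most $\Delta$.

*Step 2: enough mass lies near $x$.* Put $\eta_x=(1-D_x/\Delta)_+$ and $\psi_x=k_x\eta_x$. We show that

$$\|\psi_x\|^2\ge\Delta/3.\tag{6}$$

The formulas for $D_x(t,v)$ and $\eta_x(t,v)$ make sense for all $v\in\overline V$. By (1),

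$$(\partial_t+\mathcal L)D_x(t,v)=\sigma_vP_t(x,v).$$

The function $F(s)=(1-s/\Delta)_+^3$ is convex and continuously differentiable, so $\mathcal L(F\circ D_x)\ge F'(D_x)\,\mathcal LD_x$. Let $H(t)=\mathbb E\,F(D_x(t,X_t))$. Then $H(0)=1$ and

$$H'(t)\ge\sum_{v\in V}P_t(x,v)\,F'(D_x(t,v))\,\sigma_vP_t(x,v)=-\frac3\Delta\sum_{v\in V}\sigma_v\psi_x(t,v)^2.$$

Finite times therefore contribute at least $\frac\Delta3(1-H(\infty))$ to $\|\psi_x\|^2$, where

$$H(\infty)=\sum_vQ_{xv}\,\eta_x(v')^3.$$

Since $\Delta<1$, we have $\eta_x(v')\le Q_{xv}$. The atoms thus contribute $\Delta\sum_vQ_{xv}^2\eta_x(v')^2\ge\Delta H(\infty)$. Adding the two contributions proves (6).

*Step 3: comparing two people.* Let $\delta=w(x,y)$. The bound in the lemma is trivial when $\delta>\Delta$, so assume $\delta\le\Delta$. Write

$$\psi_x-\psi_y=(k_x-k_y)\eta_y+k_x(\eta_x-\eta_y).$$

By (4), $|\eta_x-\eta_y|\le\delta/\Delta$, and this difference vanishes where $D_x>2\Delta$. By (3) and (5),

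$$\|\psi_x-\psi_y\|\le\sqrt{2\delta}+\frac\delta\Delta\sqrt{5\Delta}\le4\sqrt\delta.$$

Let $\hat\psi_x=\psi_x/\|\psi_x\|$. Projection onto the ball of radius $\sqrt{\Delta/3}$ does not increase distances, so (6) gives $\|\hat\psi_x-\hat\psi_y\|\le4\sqrt{3\delta/\Delta}$. By Cauchy–Schwarz,

$$\mathrm{TV}(\hat\psi_x^2\nu,\hat\psi_y^2\nu)\le\tfrac12\|\hat\psi_x-\hat\psi_y\|\,\|\hat\psi_x+\hat\psi_y\|\le4\sqrt{6\delta/R}\le10\sqrt{\delta/R}.$$

Finally, number the people, and map each $\omega\in\Omega$ to the first $z$ with $\psi_z(\omega)>0$, when there is one. Let $\pi_x^R$ be the image of $\hat\psi_x^2\nu$ under this map. Taking images does not increase total variation. If $\psi_x(\omega)$ and $\psi_z(\omega)$ are both positive, then $w(x,z)<2\Delta=R$ by (4). Hence $\pi_x^R$ is supported on $B(x,R)$. □

### Proof of Theorem 1

Let $\kappa=2^{14}$. At every radius $R$, Lemma 1 gives $\mathrm{TV}(\pi_x^R,\pi_y^R)\le1/12$ whenever $w(x,y)\le R/\kappa$. Given $\Delta$, put

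$$R=\Delta/4,\qquad\rho=R/\kappa,\qquad a=\rho/\kappa=2^{-30}\Delta.$$

*Step 1: labels.* We use correlated sampling [12]. Draw independent uniform pairs $(z_i,s_i)\in V\times[0,1]$, and let $\ell(x)$ be the first $z_i$ with $s_i<\pi_x^R(z_i)$. Then $w(x,\ell(x))\le R$. The labels of $x$ and $y$ agree if the first pair accepted by either is accepted by both. Hence

$$\mathbb P[\ell(x)\ne\ell(y)]\le2\,\mathrm{TV}(\pi_x^R,\pi_y^R),$$

which is at most $1/6$ when $w(x,y)\le\rho$.

*Step 2: local majorities.* Put $y$ in the part indexed by $z$ if $\pi_y^\rho(\ell^{-1}(z))>1/2$. If there is no such $z$, make $y$ a singleton. Each member of the part indexed by $z$ is within $R+\rho\le2R$ of $z$. All parts therefore have diameter at most $\Delta$.

Fix $x$. The set $\{u:\ell(u)\ne\ell(x)\}$ has expected $\pi_x^\rho$-mass at most $1/6$. With probability at least $1/2$, its mass is at most $1/3$. In that event, every $y\in B(x,a)$ gives the label $\ell(x)$ mass at least $2/3-1/12>1/2$. So $B(x,a)$ lies in one part with probability at least $1/2$.

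*Step 3: sets of any diameter.* We repeat with random shrinking, following an idea of Lee and Naor [13]. In each of a sequence of independent rounds, draw the partition of Step 2 and an independent uniform $s\in(0,a)$. The *depth* of a point is its distance to the complement of its part. A round *captures* the points whose depth exceeds $s$, so it captures any given point with probability at least $1/2$. Group the points by the first round that captures them and by their part in that round. The groups have diameter at most $\Delta$.

Let $S$ have diameter $\delta$. Call a round *bad* if it captures some point of $S$ but does not capture all of $S$ within one part. If $S$ lies in one part, its depths are all infinite or differ by at most $\delta$. If $S$ meets several parts, all its depths are at most $\delta$. In either case, the round is bad with probability at most $\delta/a$.

The set $S$ is split only if the first round capturing one of its points is bad. This has probability at most $2\delta/a=2^{31}\delta/\Delta$. □

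### Proof of Lemma 2

For $x\in U$, let $c(x)$ and $m(x)$ be the center and size of its component in the optimal partition. Define its *charge* by

$$\phi(x)=\frac1{m(x)}+\frac{m(x)\,w(x,c(x))}\theta.$$

A component $S$ with center $c$ satisfies $|S|\sum_{x\in S}w(x,c)\le\mathrm{Vol}(S)$. This and the AM–GM inequality give

$$\sum_{x\in U}\phi(x)\le\Phi,\qquad\phi(x)\ge2\sqrt{w(x,c(x))/\theta}.\tag{7}$$

*Step 1: islands and shells.* If islands $Y,Y'$ at levels $j\le j'$ intersect, the definition forces $Y\subseteq Y'$. So distinct islands at one level are disjoint, and all islands together form a laminar family of fewer than $2r$ sets.

Call $\mathrm{Ring}(Y,j,j)$ a *shell*. Let $x$ belong to it, and let $b\in J(Y)$ with $b\ge j$. The triangle inequality gives

$$w(x,c)\ge\tfrac12w(x,z_Y)\ \ (c\in Y),\qquad w(x,c)>2^b\ge w(x,z_Y)\ \ (c\in Z\setminus Y).\tag{8}$$

In particular, $2^{j-2}<w(x,Z)\le2^j$, which leaves at most two possible levels $j$ for a given $x$. Shells of different islands at one level are disjoint. Each point is therefore in at most two shells, and the shells have total charge at most $2\Phi$.

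*Step 2: a first division.* For each center $c$, define the integer $j_c$ by

$$2^{j_c-1}<\theta/m(c)^2\le2^{j_c}.$$

If an island $Y$ at level $j_c$ contains $c$, make $\{j_c\}$ a range of $J(Y)$. Also make a separate range of each level whose shell has charge greater than 1. This creates at most $r+2\Phi$ single-level ranges and leaves $O(\Phi)$ runs of consecutive levels.

Cut each run greedily into maximal ranges whose rings have charge at most 1. Two consecutive ranges in a run have total charge greater than 1, so there are $O(\Phi)$ ranges altogether. It remains to divide each of them into at most three ranges with the required property.

*Step 3: light rings.* Let $S=\mathrm{Ring}(Y,a,b)$ come from one of the greedy ranges, and write $z=z_Y$. By (7) and (8), each point of $S$ has charge at least $\sqrt{2^a/\theta}$. Thus $|S|\le\sqrt{\theta/2^a}$.

Call $x\in S$ *inner* if $c(x)\in Y$ and $j_{c(x)}<a$. An inner point has $m(x)\ge|S|$. By (8),

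$$|S|\sum_{x\text{ inner}}w(x,z)\le2\sum_{x\in S}m(x)\,w(x,c(x))\le2\theta.\tag{9}$$

Consider a point $x\in S$ that is not inner. If $c(x)\in Y$, then Step 2 ensures $j_{c(x)}>b$, so $1/m(x)>\sqrt{2^b/\theta}$. If $c(x)\notin Y$, then $w(x,c(x))>2^b$. In both cases $\phi(x)\ge\sqrt{2^b/\theta}$. The number $s$ of such points is therefore at most $\sqrt{\theta/2^b}$.

Let $F$ consist of the $s$ points of $S$ farthest from $z$. Then $\mathrm{Vol}(F)\le s^22^{b+1}\le2\theta$. The set $S\setminus F$ has as many points as the inner set, and its sum of distances to $z$ is no larger. By (9),

$$\mathrm{Vol}(S\setminus F)\le2|S|\sum_{x\in S\setminus F}w(x,z)\le4\theta.$$

If $F$ is empty, then $S$ is light. Otherwise, let $j$ be the level of the shell of $Y$ containing a point of $F$ nearest to $z$. Divide $[a,b]$ into $[a,j-1]$, $\{j\}$ and $[j+1,b]$, omitting empty ranges. The first ring lies in $S\setminus F$ and the last lies in $F$, so both are light. □

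### Proof of Theorem 2

Subsets of light sets are light. Consequently, a light interval cannot contain the first points of two different components of the sweep, since it would contain the earlier component together with the next point. The sweep thus uses no more intervals than any *cover* of $U$ by light intervals. Each component it produces has loss at most $5\theta$. It suffices to construct a cover of expected size $O(\sqrt\beta\,\Phi)$.

*Step 1: heights.* For nonempty $S\subseteq V$, let $h(S)$ be the least $j$ such that $S$ lies in one cell of $\mathcal T_j$. A union bound over the levels from $j$ upward gives

$$\mathbb P[h(S)>j]\le\min\{1,\ 2\beta\,\mathrm{diam}(S)\,2^{-j}\}.$$

Summing these tails, for any integer $a\ge0$ we obtain

$$\mathbb E\,(h(S)-a)_+=O(\log(2\beta))\quad\text{if }\mathrm{diam}(S)\le2^a,\tag{10}$$

and for $x\ne y$,

$$\mathbb E\,2^{h(\{x,y\})/2}\le\sum_{j\ge1}2^{j/2}\min\{1,4\beta w(x,y)2^{-j}\}=O\big(\sqrt{\beta w(x,y)}\big).\tag{11}$$

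A *node* is a pair $(T,j)$ with $j\ge1$, $T\in\mathcal T_j$ and $T\cap Z\ne\emptyset$. Its *children* are the cells of $\mathcal T_{j-1}$ inside $T$ that meet $Z$. Let $\deg(T,j)$ be their number. Since $\mathcal T_0$ consists of singletons,

$$\sum_{\text{nodes}}(\deg(T,j)-1)=r-1.\tag{12}$$

The *remainder* of a node is $U\cap T$ with the children removed. It is a union of at most $\deg(T,j)+1$ intervals of $U$. Each $x\in U\setminus Z$ lies in exactly one remainder, whose level $j(x)$ is at most $h(\{x,c(x)\})$. We cover $Z$ by $r$ singletons and turn to the remainders.

*Step 2: using the light rings.* Take a range $[a,b]$ of an island $Y$ from Lemma 2, with $a<b$. Let $T_j$ be the cell of $\mathcal T_j$ containing $z_Y$, and put $h=h(B(z_Y,2^{a-1}))$. If $h<b$, then

$$U\cap(T_b\setminus T_h)\subseteq\mathrm{Ring}(Y,a,b).$$

The left side is a union of at most two intervals, which are therefore light. Add them to the cover. They contain the remainders of all nodes $(T_j,j)$ with $h<j\le b$.

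Doing this for every range uses $O(\Phi)$ intervals. Call a node *exposed* if it has not been handled in this way.

*Step 3: counting exposed nodes.* Let $(T,j)$ be exposed, and put $Y=T\cap Z$. At least one of three cases applies.

1. *$Y$ is an island at level $j$.* Then $j$ belongs to one of its ranges $[a,b]$. Either $a=b$, or $a\le j\le h$ with $h$ as in Step 2. The ranges are deterministic, so (10) bounds the expected number of these nodes by $O(\Phi\log(2\beta))$.

2. *$\mathrm{diam}(Y)>2^{j-2}$.* Then this node has at least two children, or its only child does. By (12), there are fewer than $2r$ such nodes.

3. *$w(Y,Z\setminus Y)\le2^{j+1}$.* Fix in advance a minimum spanning tree of $Z$. By the cut property, it has an edge $e$ leaving $Y$ with length $w(e)\le2^{j+1}$. Hence $\lceil\log_2w(e)\rceil-1\le j<h(e)$. Each pair $(e,j)$ accounts for at most two nodes. By (10), the expected number of these nodes is $O(r\log(2\beta))$.

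The number $N$ of exposed nodes therefore satisfies $\mathbb EN=O(\Phi\log(2\beta))$.

*Step 4: covering their remainders.* At level $j$, put $s=\lceil\sqrt{\theta/2^j}\rceil$. Any set of at most $s$ points in one cell has volume at most $s(s-1)2^j\le2\theta$, so it is light. A remainder with $M$ points can thus be covered by at most $\deg(T,j)+1+M\sqrt{2^j/\theta}$ light intervals. By (12), all exposed nodes together require at most

$$2N+r+\sum_{x\in U\setminus Z}\sqrt{2^{j(x)}/\theta}$$

intervals. By (11) and (7), the last sum has expectation $O(\sqrt\beta\,\Phi)$. Since $\log(2\beta)=O(\sqrt\beta)$, the whole cover has the required expected size. □

### Proof of Theorem 3

Part (a) follows from Theorems 1 and 2.

For (b), use singletons if $r\ge|U|$. Otherwise, let $g^*>0$ be the minimum in the statement and put $\theta=g^*/r$. Then $\mathrm{OPT}_\theta(U)\le2\theta r$. For an absolute constant $C$, the sweep produces at most $Cr$ intervals in expectation. Their expected total volume is at most $4Cg^*$.

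Let $k=\lceil8C\rceil$. Cut each interval $S$ into at most $k$ consecutive pieces of size at most $s=\lceil|S|/k\rceil$. If $c\in S$ minimizes the sum of distances to $S$, the pieces have total volume at most

$$2(s-1)\sum_{x\in S}w(x,c)\le\frac{2|S|}k\cdot\frac{\mathrm{Vol}(S)}{|S|}=\frac2k\mathrm{Vol}(S).$$

The resulting partition has $\mathbb E\,g\le g^*$ and expected size at most $kCr$. □

### Proof of Theorem 4

Let $V=\{0,1\}^k$, where $k$ is a large multiple of 4. Choose a uniform coordinate $i$ and two independent fair bits $\xi_0,\xi_1$, and set $f_x=\xi_{x_i}$. Then $w$ is Hamming distance divided by $k$. Put

$$\varepsilon=\frac{4\log_2k}k,\qquad r=2^{3k/4},\qquad\theta=k^2\varepsilon.$$

Draw $r$ independent *families*. Each consists of $k$ independent noisy copies of one uniform point, with every bit flipped with probability $\varepsilon$. Let $U$ be the set of all copies drawn. Partitioning by family, with repeated points kept only once, gives

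$$\mathbb E_U\,\mathrm{OPT}_\theta(U)\le\theta r+2\varepsilon k^2r=3\theta r.\tag{13}$$

Fix any list, and cut $V$ into $2^{k/2}$ consecutive blocks of equal size. Two copies from one family are uniform points whose coordinate pairs are independent with correlation $\rho=(1-2\varepsilon)^2$. The small-set expansion theorem [16, Section 9.5] says that such a pair lies in a given set of density $\alpha$ with probability at most $\alpha^{2/(1+\rho)}$. The two copies therefore share a block with probability at most

$$(2^{-k/2})^{(1-\rho)/(1+\rho)}\le2^{-k\varepsilon/2}=k^{-2}.$$

Copies from different families are independent and uniform. The binary entropy of $1/32$ is less than $0.21$, so they are within distance $1/32$ with probability at most $2^{-0.79k}$.

Call a copy *good* if it shares its block with no other copy from its family, and is farther than $1/32$ from every copy in other families. It fails to be good with probability at most $1/k+rk2^{-0.79k}=o(1)$. With probability at least $1/2$, we can therefore select $M=rk/2$ good copies. They are distinct points, and any two of them in one block are more than $1/32$ apart.

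In this event, consider a partition of $U$ into $N$ intervals. Refining it by the blocks gives at most $N'=N+2^{k/2}$ pieces. By Cauchy–Schwarz, its loss is at least

$$\theta N+\frac1{32}\Big(\frac{M^2}{N'}-M\Big)\ge M\sqrt{\theta/8}-\theta2^{k/2}-\frac M{32}=\Omega(rk\sqrt\theta).$$

This bound holds for every fixed list, so it survives averaging over a random list. Comparing with (13), some fixed $U$ has ratio $\Omega(k/\sqrt\theta)=\Omega(\sqrt{k/\log k})$. Since $n=2^k$, the theorem follows. □

### Proof of Theorem 5

Fix $d\ge1$. Let $\Gamma_0$ be the boundary complex of the cross-polytope in $\mathbb R^{d+1}$, and let $\Gamma_i$ be its $i$-th barycentric subdivision.

We use Fan's lemma [7]. Suppose the vertices of $\Gamma_i$ have nonzero integer labels, antipodal vertices have opposite labels, and no edge has opposite labels at its ends. Then some $d$-simplex has labels $k_0,-k_1,\dots,(-1)^dk_d$ with $0<k_0<\dots<k_d$.

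*The network.* The people are the vertices of $\Gamma_m$, for a large $m$. Vertices of $\Gamma_0$ have a self-loop, rate 1 and inward probability 1. A vertex first appearing in $\Gamma_i$ is the barycenter $u_F$ of a face $F$ of $\Gamma_{i-1}$. Give it unit-weight edges to the vertices of $F$, rate $\delta^{-i}$, and inward probability $\delta$, where $\delta>0$ is small.

Until absorption, a walker from $u$ stays in the smallest face of the cross-polytope containing $u$. The faces for $u$ and $-u$ are disjoint, so $w(u,-u)=1$.

Let $\epsilon_i$ be the largest $w$-length of an edge of $\Gamma_i$. Such an edge joins $u_F$ and $u_G$ for faces $F\subsetneq G$ of $\Gamma_{i-1}$, where a vertex is its own barycenter. Except with probability $O(\delta)$, the walkers on new vertices step into their faces before any walker on an older vertex moves. This places the pair at independent uniform vertices of $F$ and $G$. These coincide with probability $1/|G|\ge1/(d+1)$, and otherwise are adjacent in $\Gamma_{i-1}$. Hence

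$$\epsilon_i\le\frac d{d+1}\,\epsilon_{i-1}+O(\delta).$$

Choose $m$ and then $\delta$ so that $\epsilon_m\le(d+1)^{-2}$.

*The target group.* Given a list, label $u$ by $\mathrm{rank}(u)$ if it comes after $-u$, and by $-\mathrm{rank}(-u)$ otherwise. Opposite labels occur exactly at antipodal pairs, which are not adjacent. Fan's lemma gives a simplex $\{u_0,\dots,u_d\}$ such that

$$u_0,\ -u_1,\ u_2,\ \dots,\ (-1)^du_d$$

appear in this order. Let $U$ be this set and take $\theta=1$.

Splitting $U$ by parity of the index has loss at most $2+(d+1)^2\epsilon_m\le3$. Consecutive members of $U$ are at distance at least $1-\epsilon_m\ge1/2$. In an interval partition, each of the $d$ consecutive pairs either starts a new interval or adds at least 1 to $g$. The loss is therefore at least $d+1$. Taking $d+1>3K$ finishes the proof. □

### Proof of Proposition 1

Take three disjoint cliques of size $M$, with unit rates and a common inward probability $\delta$. Distances between cliques equal 1. Distances within a clique tend to zero as $\delta\to0$, so choose $\delta$ to make each clique's volume at most 1.

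Let $U$ consist of one uniformly chosen clique and one uniform *outsider* from each of the other two. Making the clique one component and the two outsiders another gives $g\le3$.

Fix a list. Among three people, one from each clique, exactly one lies between the other two. The expected number of members of the chosen clique lying between the outsiders is therefore $M/3$. In a partition into at most two intervals, each such member shares an interval with an outsider and adds at least 2 to $g$. The expected minimum of $g$ is thus at least $2M/3$.

Averaging over a random list, some fixed $U$ satisfies the same bound. Take $M\ge3K/2$. □
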